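# The Price of Pseudo-Labels in Online Active Learning with Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Some streaming active learners, such as ALPS [DeSalvo et al., 2021], commit to a hard pseudo-label for every point they do not query, and then minimize an unweighted empirical risk. We determine what this design costs. For a finite class $H$ and a bounded loss, we convert *any* active learner that reads a fixed fraction $\lambda<1$ of a stream of known length $n$ into a learner of this kind. Given unlabeled samples, the conversion uses $k\le\lambda n/2$ extra labels and adds $O(\sqrt{\log|H|/n}+\log|H|/k)$ to the expected risk. For a convex margin loss with slope asymmetry $K$ and for $\lambda>2/(K+1)$, we construct large classes on which the second term is unavoidable. The worst-case price of keeping the passive rate is then $\Theta(\sqrt{n\log|H|})$ labels. Below this threshold, learners that request few labels can be converted for free. We also show that pseudo-labels that agree with the best-in-class hypothesis, as those of ALPS do, can require $\Omega(n)$ requests where unrestricted pseudo-labels require a number independent of $n$.

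## 1 Introduction

An active learner chooses which labels to see, so the labeled sample it collects is biased. There are two standard remedies. One is to reweight the labeled points. The other is to keep every point and invent the missing labels. The second remedy produces an ordinary dataset, which can be handed to an ordinary training procedure. In this paper, we ask how many labels that convenience costs.

For the zero-one loss, Dasgupta et al. [2008] showed that it is safe to impute the label predicted by the best-in-class hypothesis $h^*$, since doing so can only favor $h^*$. This argument fails for surrogate losses, where such labels favor hypotheses that are more confident than $h^*$. Beygelzimer et al. [2009] handled general losses by importance weighting, in their IWAL algorithm.

DeSalvo et al. [2021] brought pseudo-labels back to this setting with ALPS. They assume that a given class of *requester functions* contains one whose region has mass at most $C\nu$ and carries all the loss of $h^*$, where $\nu$ is the risk of $h^*$. Under this assumption they obtain the passive rate with $\tilde O(n\nu(\theta+C))$ labels, where $\theta$ is a disagreement coefficient. They raise the possibility that the assumption is an artifact of their analysis. Our goal is to separate the limits of their algorithm from the limits of pseudo-labeling itself.

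### 1.1 Contributions

Our main result is a black-box reduction (Theorem 1). It takes any active learner that outputs a member of a finite class $H$ after $\lambda n$ points. It labels a stream of $n$ points online, so that plain empirical risk minimization on the completed sample does almost as well in expectation. With $O(\sqrt{n\log|H|})$ extra labels, the added risk is of the order of the passive rate. The reduction applies to every bounded loss, finite label set and distribution. It needs to know $n$ and to draw unlabeled points. Within these conditions, label complexity bounds for streaming active learning transfer to pseudo-labeling, whatever algorithm they come from.

We then show that this trade-off is optimal up to constants (Theorem 2). The lower bound holds for every convex margin loss with $\lambda>2/(K+1)$, on classes of size at least $n^4$. The threshold on $\lambda$ is sharp (Proposition 1), and the guarantee in expectation cannot in general be upgraded to high probability (Proposition 2).

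Finally, we locate the source of the requester term in the ALPS bound. For losses such as the hinge and squared losses, the term $C\nu n$ is necessary, with leading constant one, for learners whose pseudo-labels agree with $h^*$ (Theorem 3). Without that restriction, a pseudo-labeler can match the high-probability guarantees of IWAL, with no requester assumption and no extra unlabeled data (Theorem 4).

### 1.2 Main Ideas

It is tempting to run the given learner, obtain its output $J$, and then teach $J$ with the remaining points. There are two obstacles.

First, $J$ may not be returned by the training procedure under any labeling. We therefore teach a *distribution* over hypotheses that is on average nearly as good as $J$, whatever the true labels are. This is an algorithmic form of Wald's [1950] complete class argument.

Second, labels recorded before $J$ is known cannot be withdrawn. Under the squared loss, if a tenth of the labels at a noiseless point are wrong, then no later labels make the correct prediction optimal. Estimating all risks well enough to avoid such damage could take order $n$ labels. We show that a one-sided guarantee with multiplicative slack is enough. Each candidate for $J$ reports how much each label would hurt it, and a weighted vote keeps every candidate's damage within a constant factor of the damage done by the true labels. The slack is why the error decays as $1/k$ instead of $1/\sqrt k$.

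## 2 Preliminaries and Notation

The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. The class $H$ has size $N\ge2$, and the loss $\ell_h(x,y)=\ell(h(x),y)$ takes values in $[0,1]$. Let $err(h)=\mathbb E\,\ell_h(x,y)$, let $h^*$ minimize it over $H$, and let $\nu=err(h^*)$. The *excess risk* of $h$ is $err(h)-\nu$.

A *labeling rule* $\sigma$ maps each $x$ to a distribution on $\mathcal Y$. We write $err_\sigma(h)$ for the risk when $x$ is drawn from the marginal $D_{\mathcal X}$ and $y\sim\sigma(x)$. Functions on $H$ are treated as vectors, and $e_h$ is the point mass at $h$. For $\rho\in\mathbb R_+^H$ we set $\ell_\rho=\sum_h\rho(h)\ell_h$ and $err(\rho)=\rho\cdot err$.

An *active learner* sees each $x_t$, decides at once whether to request $y_t$, and finally outputs a member of $H$. A *trainer* is a fixed, possibly randomized, procedure that returns a minimizer over $H$ of the unweighted empirical loss. The learner may call the trainer but does not control how it breaks ties.

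**Definition 1.** A *pseudo-labeler* is an active learner that records a label $\hat y_t\in\mathcal Y$ before seeing $x_{t+1}$, with $\hat y_t=y_t$ whenever $y_t$ is requested. Its output $\hat h$ is the trainer's output on $(x_t,\hat y_t)_{t\le n}$. A run with binary labels is *faithful* if $\hat y_t=\operatorname{sgn}h^*(x_t)$ in every round without a request.

ALPS is faithful with high probability [DeSalvo et al., 2021, Theorem 3]. It also restricts the minimization to hypotheses whose signs agree with all pseudo-labels. Theorems 2 and 3 hold with or without that restriction.

**Definition 2.** A *convex margin loss* is $\ell(z,y)=\phi(yz)$ with $y=\pm1$ and $z\in[-1,1]$, where $\phi:[-1,1]\to[0,1]$ is continuous, convex, nonincreasing and nonconstant. Its *slope asymmetry* [Beygelzimer et al., 2009] is the least $K$ such that $|\phi(-z)-\phi(-z')|\le K|\phi(z)-\phi(z')|$ for all $z,z'$, or $\infty$ if there is none.

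The squared loss has $K=\infty$. The logistic loss $\phi(z)\propto\ln(1+e^{-Bz})$ has $K=e^B$.

## 3 The STEPS Algorithm

Let $\mathcal A$ be an active learner that reads $m=\lambda n$ points. Given $\gamma\in(0,1/2]$ and a budget $0<k\le m/2$, set

$$\kappa=\frac{n-m}{2m},\qquad b=\frac{\kappa m}{1+\kappa},\qquad \zeta=\frac{\kappa}{8+4\kappa},\qquad q=\frac km,$$

$$a=1-\gamma,\qquad \eta=\frac\gamma6e^{-4m/b},\qquad s=e^{-\eta},\qquad \alpha=\frac1{s^2b}.$$

The quantities $\kappa$, $\zeta$ and $m/b$ depend only on $\lambda$. We assume that $n$ is large enough that $b\ge4$. The factors $a$ and $s$ yield a bound that improves when the risk is small. On a first reading they can be taken to be one.

---

**Algorithm 1: STEering with PSeudo-labels (STEPS)**

For each $j\in H$, set $S_0^j=0\in\mathbb R^H$, $\rho_1^j=e_j$ and $w^j=1$.

**Phase 1.** For $t=1,\dots,m$:

1. For each $j$, define the probability vector $\pi_t^j(h)\propto\exp(-\eta S_{t-1}^j(h))$, and let
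$$f_t^j=as^{-2}\ell_{\pi_t^j}-\ell_{\rho_t^j},\qquad v_t^j(x)=\operatorname{argmax}_y f_t^j(x,y).$$
2. Receive $x_t$ and pass it to $\mathcal A$. Let
$$c_t^j(y)=f_t^j(x_t,v_t^j(x_t))-f_t^j(x_t,y),\qquad g_t=\operatorname{argmin}_y\sum_jw^jc_t^j(y).$$
3. If $\mathcal A$ requests $y_t$, pass it on and record $\hat y_t=y_t$. Otherwise toss a coin of bias $q$.
   - On heads, request $y_t$, record $\hat y_t=y_t$, and multiply each $w^j$ by $1+\zeta(c_t^j(g_t)-c_t^j(y_t))$.
   - On tails, record $\hat y_t=g_t$.
4. For each $j$, set $\rho_{t+1}^j=(1-\alpha)\rho_t^j+\alpha a\pi_t^j$ and $S_t^j=S_{t-1}^j+u_t^j$, where
$$u_t^j(h)=\frac{\ell_h(x_t,\hat y_t)+\kappa\,\ell_h(x_t,v_t^j(x_t))}{1+\kappa}.$$

**Phase 2.** Let $J$ be the output of $\mathcal A$. Set $\rho=\rho_{m+1}^J$, $\mu=\|\rho\|_1$ and $T=\lceil2n^2\ln|\mathcal Y|\rceil$. For $i=1,\dots,T$:

5. Define the rule $\sigma_i(y\mid x)\propto\exp\big(\sqrt{2\ln|\mathcal Y|/T}\,\sum_{i'<i}F_{i'}(x,y)\big)$.
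6. Draw $n-m$ fresh points from $D_{\mathcal X}$ and label them by $\sigma_i$. Run the trainer on the Phase 1 sample followed by these points. Call its output $h_i$, and let $F_i=\mu s\,\ell_{h_i}-\ell_\rho$.

Choose $i\le T$ uniformly at random, and pseudo-label $x_{m+1},\dots,x_n$ by $\sigma_i$.

---

In Phase 1, each $j$ prepares for the event $J=j$. The vector $\pi_t^j$ represents the hypotheses that the trainer currently favors, and $\rho_t^j$ represents what $j$ intends to teach. The label $v_t^j(x)$ is the one that best promotes the latter over the former. The vector $S_t^j$ includes this label with weight $\kappa$, as a claim on the points still to come.

The target $\rho_t^j$ drifts toward $\pi_t^j$, in the manner of a Frank–Wolfe step. If the favored hypotheses prevail even against the labels $v_t^j$, then the vote in step 2 certifies that they have smaller true risk, so the drift is safe.

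Phase 2 requests no labels. It solves a game against the trainer by multiplicative weights [Freund and Schapire, 1999]. Apart from the calls to $\mathcal A$ and the trainer, the running time is polynomial in $n$, $|H|$ and $|\mathcal Y|$.

## 4 Theoretical Guarantees

**Theorem 1.** *For every $\lambda\in(0,1)$ there is a constant $c_\lambda$ such that the following holds for all $H,\ell,D,\mathcal A$, every trainer, and all parameters as in Section 3. STEPS requests the labels that $\mathcal A$ requests and at most $k$ others in expectation, and*

$$(1-\gamma)\,\mathbb E\,err(\hat h)\le\mathbb E\,err(J)+c_\lambda\ln|H|\Big(\frac1{\gamma n}+\frac1k\Big).$$

Given a bound $\bar\nu\ge\mathbb E\,err(J)$, for example $\bar\nu=1$, take $\gamma=\min\{1/2,\sqrt{\ln|H|/(\bar\nu n)}\}$. Then

$$\mathbb E\,err(\hat h)\le\mathbb E\,err(J)+O\Big(\sqrt{\frac{\bar\nu\ln|H|}n}+\frac{\ln|H|}k\Big).$$

The first term has the form of the ALPS generalization bound. The second is the price of committing to labels early, and the next theorem shows that it must be paid.

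**Theorem 2.** *Fix a convex margin loss and $\lambda$ with $2/(K+1)<\lambda<1$. There are constants $c,c'>0$ such that, whenever the positive integers $n,k,d$ satisfy $2^d\ge n^4$ and $c'd\le k\le n/c'$, there are a class $H$ of size $2^{d+1}$ and a family $\mathcal D$ of distributions with a common marginal for which:*

*(a) Some active learner reads $\lfloor\lambda n\rfloor$ points, requests at most $c'd$ labels, and has expected excess risk at most $4/|H|$ under every $D\in\mathcal D$.*

*(b) Every pseudo-labeler that requests at most $k$ labels in expectation under every $D\in\mathcal D$ has expected excess risk at least $cd/k$ under some $D\in\mathcal D$.*

The pseudo-labeler in (b) may know $\mathcal D$, and hence the marginal. On these problems an unrestricted learner needs $O(\log|H|)$ labels. When $d=o(n)$, a pseudo-labeler needs $\Theta(\sqrt{n\log|H|})$ labels to reach excess risk $O(\sqrt{\log|H|/n})$. For the squared loss this holds for every fixed $\lambda$, so lengthening the stream by a constant factor does not help.

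The condition on $\lambda$ is sharp, apart from the case of equality.

**Proposition 1.** *Fix a convex margin loss and $\lambda<2/(K+1)$. Suppose that $\mathcal A$ reads $\lambda n$ points and requests $k_{\mathcal A}$ labels in expectation. With samples from $D_{\mathcal X}$, some pseudo-labeler requests no other labels and satisfies*

$$\mathbb E\,err(\hat h)\le\mathbb E\,err(J)+O\big(\sqrt{\ln|H|/n}+k_{\mathcal A}/n\big).$$

Markov's inequality turns a bound on the expected excess risk into a bound at confidence $1-\delta$, at the cost of a factor $1/\delta$. With $o(n)$ labels, this factor cannot be avoided in general.

**Proposition 2.** *Let $\phi(z)=(1-z)/2$ and fix an integer $M\ge2$. There are a class of size $M+1$, a trainer, and for each large $n$ a family of distributions, with the following properties. One fixed hypothesis has excess risk at most $1/\sqrt n$ throughout the family. Every pseudo-labeler with $o(n)$ expected requests has, for large $n$ and some member of the family, excess risk $M/\sqrt n$ with probability at least $1/(2M)$.*

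### 4.1 Comparisons to ALPS, IWAL and Other Work

STEPS may record labels that contradict $h^*$. The next theorem shows that this freedom is essential.

**Theorem 3.** *Fix a convex margin loss with $\phi(1)=0<\phi(0)$, and numbers $\tau,\varepsilon,\nu_0\in(0,1)$. There are a distribution and a class of two hypotheses with distinct risks such that:*

- *both hypotheses are positive everywhere, so that $\theta=0$, and $\nu\le\nu_0$;*
- *the loss of $h^*$ vanishes outside a known region of mass $\tau$, so that the requester assumption holds with $C\nu=\tau$;*
- *for every pseudo-labeler, the probability that the run is faithful, requests at most $(1-\varepsilon)C\nu n$ labels, and outputs $h^*$ is $e^{-\Omega(n)}$.*

Thus no sharper analysis removes the term $C\nu n$ from the ALPS bound. Taking $\tau$ close to one, a faithful learner can be forced to request almost every label even when $\nu$ is tiny.

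Without faithfulness, the guarantees of IWAL can be matched directly. Define

$$\Delta_t=\sqrt{\tfrac8t\ln\tfrac{2t(t+1)N^2}{\delta}},\qquad\psi(\epsilon)=\mathbb E_x\max_{h:\,err(h)\le\nu+\epsilon}\ \max_y|\ell_h(x,y)-\ell_{h^*}(x,y)|,$$

and let $\Delta_0=\Delta_1$.

**Theorem 4.** *For every finite $H$, bounded loss and $\delta\in(0,1/2)$, some pseudo-labeler uses only the stream and satisfies the following with probability at least $1-2\delta$. For all $n$, every minimizer of the empirical loss on $(x_t,\hat y_t)_{t\le n}$ has excess risk $O(\sqrt{\ln(Nn/\delta)/n})$. For all $t$, the probability of a request in round $t$, given the past, is at most $2\psi(3\Delta_{t-1})$.*

The label complexity analysis of IWAL bounds the same quantity, with $2\Delta_{t-1}$ in place of $3\Delta_{t-1}$. On the instance of Theorem 3, $\psi(\epsilon)=0$ for small $\epsilon$, so the number of requests does not grow with $n$. Theorem 4 avoids the price in Theorem 2 because IWAL also certifies how bad its discarded hypotheses are, which a general learner does not do.

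Several other works are close in spirit. Activized learning [Hanneke, 2012] feeds inferred labels to a passive learner, for the zero-one loss. Liu et al. [2021] synthesize labels to teach a gradient learner a target that is known from the start. Candès et al. [2025] complete a dataset while controlling its labeling error.

Gangrade et al. [2021] prove a tight trade-off between $n^{\beta}$ wrong predictions and $n^{1-\beta}$ extra requests, relative to an error-free abstaining classifier. Our trade-off has the same shape, but it concerns the risk of the trained model and holds relative to an arbitrary active learner. The vote in STEPS combines confidence-rated experts [Blum and Mansour, 2007] with label-efficient prediction [Cesa-Bianchi et al., 2005]. The labeling rule behind Theorem 4 is a form of Blackwell's [1956] approachability strategy.

## 5 Conclusion

For finite classes and in expectation, pseudo-labeling with unweighted training can follow any streaming active learner to within the passive rate, given a longer stream and unlabeled samples. The worst-case price is $\Theta(\sqrt{n\log|H|})$ labels. The requester term of ALPS comes from requiring the pseudo-labels to agree with $h^*$. We do not know whether Theorem 1 holds without extra unlabeled samples or without knowledge of $n$. We have also not optimized $c_\lambda$, which is exponential in $1/(1-\lambda)$ in our proof.

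## A Proofs of the Upper Bounds

We use two standard lemmas, Lemmas 4 and 5 in Appendix C.

By induction, $\|\rho_t^j\|_1=a+\gamma(1-\alpha)^{t-1}\in[a,1]$. In particular, $\mu$ is deterministic. Since $s^2\ge1/2$, we have $\alpha\le2/b\le1/2$, and so $(1-\alpha)^m\ge e^{-4m/b}$. Hence $\mu\ge a+6\eta$, which gives

$$a\le\mu s^6.\tag{1}$$

It follows that $f_t^j\in[-1,1]$ and $c_t^j\in[0,2]$. Let $\hat S(h)=\sum_{t\le m}\ell_h(x_t,\hat y_t)$.

### A.1 Controlling the Early Labels

**Lemma 1.** $\displaystyle\mathbb E\max_j\sum_{t\le m}\big[c_t^j(\hat y_t)-(1+\kappa)c_t^j(y_t)\big]\le\frac{4\ln N}{\zeta q}$.

*Proof.* Rounds with a request contribute at most zero, so it suffices to consider the rounds in which the coin shows tails. Let $r=q/(1-q)\le1$ and $z=\zeta(c_t^j(g_t)-c_t^j(y_t))$. Then $|(1+r)z|\le4\zeta<1$.

Start a process $M^j$ at one. Whenever the coin is tossed, multiply it by $1/(1+z)$ on heads and by $(1+(1+r)z)/(1+z)$ on tails. The multiplier is positive and has mean one over the coin, so $\mathbb EM^j=1$.

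By the choice of $g_t$, the sum $\sum_jw^j$ never increases, so $w^j\le N$. At the end of Phase 1, $M^jw^j$ is the product of the tails multipliers. Since $\ln x\ge1-1/x$, the logarithm of each of these is at least

$$\frac{rz}{1+(1+r)z}\ge r\zeta\Big(\frac{c_t^j(g_t)}{1+4\zeta}-\frac{c_t^j(y_t)}{1-4\zeta}\Big)=\frac{r\zeta}{1+4\zeta}\big[c_t^j(g_t)-(1+\kappa)c_t^j(y_t)\big].$$

So for every $j$, the sum in the lemma is at most $\frac{1+4\zeta}{r\zeta}\big(\ln N+\ln\sum_{j'}M^{j'}\big)$. Take expectations and apply Jensen's inequality. ∎

**Lemma 2.** *For every $j$,* $\displaystyle\rho_{m+1}^j\cdot S_m^j\le\sum_{t\le m}\rho_t^j\cdot u_t^j+\alpha m\Big(1+\frac{\ln N}\eta\Big)$.

*Proof.* Dropping the superscript,

$$\rho_{t+1}\cdot S_t-\rho_t\cdot S_{t-1}=\rho_t\cdot u_t+\alpha(a\pi_t-\rho_t)\cdot S_t.$$

Lemma 5(ii) gives $\pi_t\cdot S_t\le\min S_t+1+\ln N/\eta$. Also $\rho_t\cdot S_t\ge a\min S_t$. Substitute these bounds and sum over $t$. ∎

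### A.2 Steering the Trainer

**Lemma 3.** *Fix any Phase 1 sample, any $\eta\in(0,1]$, and any $\rho\in\mathbb R_+^H$ with $\mu=\|\rho\|_1\le1$. Let $\hat\pi$ be the law of $\hat h$ produced by Phase 2. Then for every rule $\sigma$,*

$$(\mu s\hat\pi-\rho)\cdot\big(\hat S+(n-m)\,err_\sigma\big)\le1+\frac{\ln N}\eta.$$

*Proof.* Let $R_i(h)$ be the total loss of $h$ on the points drawn in iteration $i$. Since $h_i$ is an empirical minimizer, $\mu(\hat S+R_i)(h_i)\le\rho\cdot(\hat S+R_i)$. Given $\sigma_i$, we have $\mathbb ER_i=(n-m)\,err_{\sigma_i}$, and Lemma 4 gives

$$\mathbb ER_i(h_i)\ge s(n-m)\,\mathbb E\,err_{\sigma_i}(h_i)-\frac{\ln N}\eta.$$

Using also $\hat S\ge s\hat S$, we obtain

$$\mathbb E\big[(\mu s\,e_{h_i}-\rho)\cdot(\hat S+(n-m)\,err_{\sigma_i})\big]\le\frac{\ln N}\eta.\tag{2}$$

For each fixed $x$, the distributions $\sigma_i(\cdot\mid x)$ are exponential weights for the gains $F_i(x,\cdot)\in[-1,1]$. By Lemma 5(iii), their average regret is at most $1/n$. Integrating over $x$,

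$$\frac1T\sum_i(\mu s\,e_{h_i}-\rho)\cdot(err_\sigma-err_{\sigma_i})\le\frac1n.$$

The real points $x_{m+1},\dots,x_n$ have the same law as the simulated ones, so $\hat\pi=\frac1T\sum_i\mathbb E\,e_{h_i}$. Average (2) over $i$ and add $n-m$ times the expectation of the last display. ∎

### A.3 Final Generalization Bound

*Proof of Theorem 1.* The expected number of heads is at most $qm=k$, which proves the label bound.

Write $X\lesssim Y$ if $\mathbb EX\le\mathbb EY+O(\ln N/\eta+\ln N/q)$, with a constant depending only on $\lambda$. Define

$$\bar S^j=\frac{\hat S+\kappa\sum_{t\le m}err_{v_t^j}}{1+\kappa}.$$

Below, the superscript $J$ is omitted. The dependence of $J$ on the data is harmless, because Lemmas 1 and 4 bound a maximum over $j$. We claim that

$$\begin{aligned}
sb\,(err(\rho)-err(J))&=s^{-1}\sum_t\big(a\,err(\pi_t)-err(\rho_t)\big)\\
&\lesssim\sum_tf_t(x_t,y_t)\\
&\lesssim\sum_t(as^{-2}\pi_t-\rho_t)\cdot u_t\\
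&\lesssim as^{-3}\min S_m-\rho\cdot S_m\\
&\lesssim as^{-4}\min\bar S-s\,\rho\cdot\bar S.
\end{aligned}$$

The first line telescopes the update of $\rho_t$. The second is Lemma 4, since $\pi_t^j$ and $\rho_t^j$ are determined before round $t$. The third follows from Lemma 1 and the identity

$$(as^{-2}\pi_t-\rho_t)\cdot u_t=f_t(x_t,y_t)+c_t(y_t)-\frac{c_t(\hat y_t)}{1+\kappa}.$$

The fourth follows from Lemma 5(i) and Lemma 2, as $\alpha m=O(1)$. The fifth is Lemma 4 applied to the variables $\ell_h(x_t,v_t^j(x_t))$, indexed by $(j,h)$. It bounds the expected maxima of both $sS_m^j(h)-\bar S^j(h)$ and $s\bar S^j(h)-S_m^j(h)$ by $2\ln N/\eta$.

Dividing by $s$ and using (1),

$$b\,(err(\rho)-err(J))\lesssim\mu s\min\bar S-\rho\cdot\bar S.\tag{3}$$

Now apply Lemma 3 to the following rule $\sigma$. With probability $1/2$ it draws $y$ from the true conditional distribution. Otherwise it returns $v_t(x)$ for a uniformly random $t\le m$. Since $n-m=2\kappa m$, we have $\hat S+(n-m)\,err_\sigma=(1+\kappa)(\bar S+b\,err)$. Therefore

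$$\mu s\min\bar S-\rho\cdot\bar S\lesssim b\,\big(err(\rho)-\mu s\,err(\hat\pi)\big).\tag{4}$$

Combining (3) and (4) cancels $err(\rho)$ and leaves $b\,(\mu s\,err(\hat\pi)-err(J))\lesssim0$. Finally, $\mu s\ge1-\gamma$ by (1), while $b=\Theta(n)$, $\eta=\Theta(\gamma)$ and $qb=\Theta(k)$. ∎

### A.4 Conversions Without Extra Labels

*Proof of Proposition 1.* We may assume $\ln N\le n$. In Phase 1, record a fair coin whenever $\mathcal A$ makes no request. Run Phase 2 with $\rho=e_J$ and $\eta=\sqrt{\ln N/n}$.

Let $\sigma_0$ be the fair-coin rule. Replacing the requested labels by coins changes each entry of $\hat S$ by at most the number of requests. Hence Hoeffding's inequality gives $\mathbb E\|\hat S-m\,err_{\sigma_0}\|_\infty\le k_{\mathcal A}+O(\sqrt{n\ln N})$.

Let $d^+(x)$ and $d^-(x)$ be the maximum and minimum over $y$ of $(\ell_{\hat\pi}-\ell_J)(x,y)$. Apply Lemma 3 to the rule that picks the maximizing label. Replacing $s$ by one costs at most $\eta n$, so

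$$\mathbb E\Big[\frac\lambda2(d^++d^-)+(1-\lambda)d^+\Big]\le O\big(\sqrt{\ln N/n}+k_{\mathcal A}/n\big).$$

Let $\bar z=\sum_h\hat\pi(h)h(x)$. By convexity, $(\ell_{\hat\pi}-\ell_J)(x,y)\ge\phi(y\bar z)-\phi(yJ(x))$. By monotonicity, the right side is nonnegative for one label. For the other label, it is at least $-K$ times that value. Thus $d^-\ge-Kd^+$.

The left side of the display is therefore at least $(1-\lambda(K+1)/2)\,\mathbb Ed^+$, and the coefficient is positive. Since $\mathbb E\,err(\hat h)-\mathbb E\,err(J)\le\mathbb Ed^+$, the claim follows. ∎

*Proof of Theorem 4.* The requests are those of IWAL with a doubled slack. Start from $H_1=H$, and request $y_t$ with probability

$$p_t=\max_{h,h'\in H_t}\max_y\,(\ell_h-\ell_{h'})(x_t,y).$$

Let $L_t(h)$ be $1/t$ times the sum of $\ell_h(x_i,y_i)/p_i$ over the requested rounds $i\le t$. Set $H_{t+1}=\{h\in H_t:L_t(h)\le\min_{H_t}L_t+2\Delta_t\}$.

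While $h$ and $h'$ both survive, their centered weighted loss differences are martingale increments bounded by two. By Azuma's inequality, with probability at least $1-\delta$,

$$|L_t(h)-L_t(h')-err(h)+err(h')|\le\Delta_t\quad\text{for all }t\text{ and all }h,h'\in H_t.$$

Let $\mathcal E_t$ be the event that this holds at all times before $t$, and let $R(h)=err(h)-\nu$. On $\mathcal E_t$, we have $h^*\in H_t$ and $R\le3\Delta_{t-1}$ on $H_t$. Moreover, a hypothesis removed after round $i<t$ satisfies $\Delta_i<R(h)\le3\Delta_{i-1}\le6\Delta_i$. Put $G_t(h)=\Delta_i$ for such a hypothesis, and $G_t(h)=0$ for $h\in H_t$. Then on $\mathcal E_t$,

$$R(h)/6-\Delta_{t-1}\le G_t(h)\le R(h).\tag{5}$$

Define

$$Z_t^{h,h'}(y)=\mathbb I\{h'\in H_t\}\big[G_t(h)-3\Delta_{t-1}-(\ell_h-\ell_{h'})(x_t,y)\big],$$

$$\Phi_t=\sum_{l\ge1}\sum_{h,h'}\frac{2^{-l}}{N^2}\exp\Big(2^{-l}\sum_{i\le t}Z_i^{h,h'}(\hat y_i)-\frac{4^{-l}t}2\Big).$$

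In a round without a request, record the label that minimizes $\Phi_t$. In every round, $\Phi_t$ is then at most the value it would take with $\hat y_t=y_t$.

On $\mathcal E_t$, the variable $Z_t^{h,h'}(y_t)$ has nonpositive conditional mean by (5), and it lies in an interval of length two. By Hoeffding's lemma, $\Phi_t\mathbb I\{\mathcal E_t\}$ is a nonnegative supermartingale starting from one. By Ville's inequality, with probability at least $1-2\delta$ all the events $\mathcal E_t$ hold and $\Phi_t\le1/\delta$ for all $t$.

On this event, fix $n$ and choose $2^l$ within a factor two of $\sqrt{n/\ln(Nn/\delta)}$. If that quantity is below two, the risk bound is trivial. Otherwise we obtain, for all $h$,

$$\sum_{t\le n}Z_t^{h,h^*}(\hat y_t)\le O\big(\sqrt{n\ln(Nn/\delta)}\big).$$

If $h$ is an empirical minimizer, then by (5) the left side is at least $nR(h)/6-4\sum_{t\le n}\Delta_{t-1}$. This proves the risk bound. The request bound follows from $R\le3\Delta_{t-1}$ on $H_t$ and the triangle inequality. ∎

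## B Proofs of the Lower Bounds

Notation is local to each subsection.

### B.1 The Price of Early Commitment

*Proof of Theorem 2.* We hide the best hypothesis by linear secret sharing. It becomes cheap to identify shortly before time $\lambda n$, when too many labels have already been recorded.

**Two predictions.** Since $K>2/\lambda-1$, there are $z'<z$ such that

$$u=\phi(z')-\phi(z)\quad\text{and}\quad v=\phi(-z)-\phi(-z')\quad\text{satisfy}\quad v>(2/\lambda-1)u.$$

If $u=0$, decrease $z'$ until $u$ is small and positive. This is possible because $\phi(-1)>\phi(z)$, and it does not decrease $v$. By continuity we may also assume $z'\ne0$. Since $v>u$, convexity gives $|z'|<z$.

Let $\beta=u/(u+v)<\lambda/2$. Fix $2\beta<\lambda_0<\lambda_1<\lambda$, and put $\varepsilon=\lambda_0/2-\beta$ and $t_0=\lceil\lambda_0n\rceil$.

**The instance.** We will choose a large integer $c_1$, a small $c_2>0$, and then a large $c'$. Let

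$$M=2^d,\qquad L=c_1d,\qquad\tau=\frac L{\lambda_1n},\qquad p=\frac{c_2d}k,\qquad\bar p=(1-\tau)p.$$

For large $c'$, both $\tau$ and $p$ are at most $1/2$.

With probability $\tau$, a point is a *key*, which is a uniform vector $\mathbf a\in\mathbb F_2^L$. Otherwise it is a vector $\xi\in\{-1,0,1\}^M$, indexed by $j\in\mathbb F_2^d$. Its coordinates are independent and take each of the values $\pm1$ with probability $p/2$. For keys we set $\xi=0$. The class consists of the functions $h_j=z\xi_j$ and $h_j'=z'\xi_j$.

For $\omega\in\mathbb F_2^L$, let $J$ denote its first $d$ coordinates. Under $D_\omega$, a key has label $(-1)^{\langle\mathbf a,\omega\rangle}$. Any other point has label $y$ with probability $(1+y\xi_J)/2$. Let $\mathcal D=\{D_\omega\}$.

We have $err(h_J)=(1-\bar p)\phi(0)+\bar p\,\phi(z)$. For any other hypothesis, $\phi(z)$ is replaced by one of

$$\phi(z'),\qquad\tfrac12(\phi(z)+\phi(-z)),\qquad\tfrac12(\phi(z')+\phi(-z')).$$

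Since $|z'|<z$, every hypothesis other than $h_J$ has excess risk at least $\bar pu/2$.

By Chernoff bounds, for large $c_1$ each of the following fails with probability at most $2^{-d}$:

- at least $L+d$ keys arrive by time $\lfloor\lambda n\rfloor$;
- at most $L-2d$ keys arrive by time $t_0$.

**Part (a).** Request every key that is linearly independent of the earlier ones. This takes at most $L$ labels. By a union bound over hyperplanes, $L+d$ uniform vectors fail to span $\mathbb F_2^L$ with probability at most $2^{-d}$. So the learner recovers $\omega$ and outputs $h_J$, except with probability $2^{1-d}=4/|H|$.

**Part (b): removing the keys.** Draw $\omega$ uniformly. Up to $L-2d$ uniform vectors, together with the first $d$ coordinate vectors, are linearly independent except with probability $\sum_{i<L-2d}2^{d+i-L}\le2^{-d}$. Given this independence, the key labels are fair coins that are independent of $J$.

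Let $\mathbb Q$ be the experiment in which $J$ is uniform and key labels are always independent fair coins. The joint law of $J$ and the first $t_0$ rounds under $\mathbb Q$ is within $2^{1-d}\le2/n^4$ of the real one in total variation. Expectations of quantities bounded by $n$ therefore differ by at most one. In particular, under $\mathbb Q$ there are at most $k+1$ expected requests by time $t_0$.

**Part (b): early labels are nearly uninformed.** Call round $t$ *marked* if $\xi_{t,J}\ne0$. Let $I_t$ indicate a request, and let $A_t(j)=\sum_{i<t}I_i|\xi_{i,j}|$. Let $\mathbb P_0$ be the experiment in which all labels are fair coins. Consider everything the learner has seen up to and including $x_t$, together with its random bits. Its likelihood ratio under $\mathbb Q(\cdot\mid J=j)$ against $\mathbb P_0$ is

$$\Lambda_t(j)=\prod_{i<t}(1+I_iy_i\xi_{i,j})\le2^{A_t(j)}.$$

Define $W_t(j)=\Lambda_t(j)\,\mathbb I\{A_t(j)<d/4\}/M$. Then $\|W_t\|_2\le M^{-1/4}\le1/n$. Condition on the past and on $x_t$ not being a key. Since the coordinates of $\xi_t$ are independent,

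$$\mathbb E_0\Big|\sum_jW_t(j)\xi_{t,j}\Big|\le\frac1n,\qquad\mathbb E_0\Big|\sum_jW_t(j)(|\xi_{t,j}|-p)\Big|\le\frac1n.\tag{6}$$

Let $V$ count the marked rounds $t\le t_0$ with $I_t=1$ and $A_t(J)<d/4$. We have $\mathbb E_0[I_t\sum_jW_t(j)]\le\mathbb E_{\mathbb Q}I_t$, so (6) gives

$$\mathbb E_{\mathbb Q}V=\sum_{t\le t_0}\mathbb E_0\Big[I_t\sum_jW_t(j)|\xi_{t,j}|\Big]\le p(k+1)+1\le\bar V:=c_2d+2.$$

If $A_t(J)\ge d/4$ for some $t\le t_0$, then $V\ge d/4$. This has $\mathbb Q$-probability at most $4\bar V/d$.

Now split the sum $\Gamma=\sum_{t\le t_0}\hat y_t\xi_{t,J}$ into three parts, and take expectations under $\mathbb Q$.

- Rounds with $A_t(J)\ge d/4$ contribute at most $4n\bar p\,\bar V/d$, because $x_t$ is independent of $J$ and the past.
- The other rounds with a request contribute at most $\bar V$.
- In each remaining round, $\hat y_t$ depends only on what the learner has seen. The contribution is $\mathbb E_0[(1-I_t)\hat y_t\sum_jW_t(j)\xi_{t,j}]$, which is at most $1/n$ by (6).

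In the real experiment, therefore,

$$\frac{\mathbb E\Gamma}{n\bar p}\le4c_2+\frac8d+\frac{c_2d+4}{n\bar p}.$$

We have $n\bar p\ge c_2c'd/2$ and $d\ge4\log_2c'$. Take $c_2=\varepsilon/8$. Then take $c'$ large enough that $n\bar p\ge1$ and the right side is at most $\varepsilon$.

**Part (b): later labels cannot compensate.** Among all $n$ rounds, let $X$ count the marked rounds, and let $X'$ count the marked rounds with $\hat y_t\ne\xi_{t,J}$. Put $Z=X'-\beta X$. The first $t_0$ rounds alone give $\mathbb EX'\ge(t_0\bar p-\mathbb E\Gamma)/2$, so $\mathbb EZ\ge\varepsilon n\bar p/2$. Also $Z\le X$ and $\mathbb EX^2\le2(n\bar p)^2$. By the Cauchy–Schwarz inequality, $\mathbb P(Z>0)\ge\varepsilon^2/8$.

On the completed sample, the total loss of $h_J$ minus that of $h_J'$ equals

$$vX'-u(X-X')=(u+v)Z.$$

When $Z>0$, the hypothesis $h_J$ is thus not a minimizer, and its sign also contradicts a pseudo-label. The expected excess risk, averaged over $\omega$, is at least $\varepsilon^2\bar pu/16\ge cd/k$. ∎

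### B.2 High Probability Is Not Attainable

*Proof of Proposition 2.* Let $x$ be uniform on $\{1,\dots,M\}$. For $1\le i\le M$, let $h_i$ equal $-1$ at $i$ and $+1$ elsewhere. Let $h_0$ be the average of these functions. The loss of $h_0$ is the average of their losses on every sample, so a trainer that breaks ties against $h_0$ never returns it.

Under $D_0$ all labels are fair coins. For $i\ge1$, the distribution $D_i$ differs from $D_0$ only in that $\mathbb P(y=1\mid x=i)=\frac12+\frac{M^2}{2\sqrt n}$. Under $D_i$, the excess risk of $h_i$ is $M/\sqrt n$, and that of $h_0$ is $1/\sqrt n$.

Under $D_0$, some $h_i$ with $i\ge1$ is output with probability at least $1/M$. By the chain rule, the relative entropy of the run under $D_0$ with respect to the run under $D_i$ is at most $o(n)\cdot O(M^4/n)=o(1)$. Pinsker's inequality completes the proof. ∎

### B.3 Faithful Pseudo-Labels

*Proof of Theorem 3.* Choose $0<u\le\nu_0/2$ with $u/(1-\tau)<\phi(0)$. Take $z'>0$ with $\phi(z')=u$, and let $v=\phi(-1)-\phi(-z')$. Then $u+v\le1$. Put $g=\tau u(u+v)$, and take $z''>0$ with

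$$(1-\tau)\phi(z'')=\tau u-(1-\varepsilon/2)g.$$

Both $z'$ and $z''$ exist by continuity.

There are two points. The point $x'$ has mass $\tau$, and its label is $-1$ with probability $u$. The point $x''$ always has label $+1$. On $(x',x'')$, let $h^*=(z',1)$ and $h=(1,z'')$. The loss of $h^*$ vanishes at $x''$, and $err(h^*)\le2u\le\nu_0$.

If every label were $+1$, the mean of $\ell_h-\ell_{h^*}$ would be $-(1-\varepsilon/2)g$. Each negative label at $x'$ adds $u+v$ to this difference. Hence $err(h)-err(h^*)=\varepsilon g/2>0$.

In a faithful run, the difference of the total losses on the completed sample is

$$\sum_{t\le n}\Big[(\ell_h-\ell_{h^*})(x_t,+1)+(u+v)\,\mathbb I\{y_t\text{ is requested and equals }-1\}\Big].$$

Center the first term by its mean, and the second by its conditional mean just before $y_t$ is revealed. This gives a martingale with increments bounded by three. With at most $(1-\varepsilon)\tau n$ requests, the centering terms sum to at most

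$$-(1-\varepsilon/2)gn+(1-\varepsilon)gn=-\varepsilon gn/2.$$

So $h^*$ can be output only if the martingale is at least $\varepsilon gn/2$. By Azuma's inequality, this has probability at most $\exp(-\varepsilon^2g^2n/72)$. ∎

## C Some Technical Lemmas

**Lemma 4.** *For $i$ in a finite set $\mathcal I$, let $Z_t^i\in[0,1]$ be adapted variables with conditional means $\bar Z_t^i$. Let $\eta>0$ and $s=e^{-\eta}$. Then both $\mathbb E\max_i\sum_t(s\bar Z_t^i-Z_t^i)$ and $\mathbb E\max_i\sum_t(sZ_t^i-\bar Z_t^i)$ are at most $\ln|\mathcal I|/\eta$.*

*Proof.* By convexity, $\mathbb Ee^{\theta Z}\le\exp((e^\theta-1)\bar Z)$ for every real $\theta$. We have $1-e^{-\eta}\ge\eta s$ and $e^{\eta s}-1\le\eta$. So the exponential of $\eta$ times either sum has mean at most one. Sum over $i$ and apply Jensen's inequality. ∎

**Lemma 5.** *Let $u_t\in[0,1]^H$, $S_t=\sum_{i\le t}u_i$, $\pi_t\propto\exp(-\eta S_{t-1})$ and $s=e^{-\eta}$. Then:*

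*(i) $s\sum_{t\le m}\pi_t\cdot u_t\le\min S_m+\ln N/\eta$.*

*(ii) $\pi_t\cdot S_{t-1}\le\min S_{t-1}+\ln N/\eta$.*

*(iii) For $T$ rounds of gains in $[-1,1]$ on the action set $\mathcal Y$, exponential weights with rate $\sqrt{2\ln|\mathcal Y|/T}$ has regret at most $\sqrt{2T\ln|\mathcal Y|}$.*

*Proof.* Let $\Psi_t=\ln\sum_he^{-\eta S_t(h)}$, which is at least $-\eta\min S_t$. For (i), sum the inequalities $\Psi_t-\Psi_{t-1}\le-(1-e^{-\eta})\,\pi_t\cdot u_t\le-\eta s\,\pi_t\cdot u_t$. For (ii), note that $\Psi_{t-1}+\eta\,\pi_t\cdot S_{t-1}$ is the entropy of $\pi_t$, which is at most $\ln N$. Part (iii) is Theorem 2.2 of Cesa-Bianchi and Lugosi [2006], rescaled. ∎

## References

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. *ICML*, 2009.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

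E. J. Candès, A. Ilyas, and T. Zrnic. Probably approximately correct labels. arXiv:2506.10908, 2025.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. *Advances in Neural Information Processing Systems 20*, 2008.

G. DeSalvo, C. Gentile, and T. S. Thune. Online active learning with surrogate loss functions. *NeurIPS*, 2021.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. Online selective classification with limited feedback. *NeurIPS*, 2021.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 2012.

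W. Liu, Z. Liu, H. Wang, L. Paull, B. Schölkopf, and A. Weller. Iterative teaching by label synthesis. *NeurIPS*, 2021.

A. Wald. *Statistical Decision Functions*. Wiley, 1950.
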